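# Proxies Wear Out: The Complexity of Non-Convex Optimization with a Sampled Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many stochastic gradients of a non-convex objective are needed to find a stationary point when the algorithm also holds a proxy made of $n$ sampled losses, which it may inspect and optimize without limit. In high dimension, the optimal strategy is to use each sampled loss once and discard it. In particular, a subsample of the training set gives essentially no worst-case speedup until it has as many examples as gradient descent would take steps, although pointwise concentration suggests a speedup of $\sqrt n$. The lower bound holds for all randomized algorithms, even with exact gradients.

## 1 Introduction

When gradients of an objective are expensive, one can try to move most of the work to a cheaper function with similar curvature. Woodworth, Mishchenko and Bach (2023) showed how to do this. If the objective and the proxy differ by a $\delta$-smooth function, their method ProxyProx behaves as though the objective itself were $\delta$-smooth.

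Proxies are usually built from finitely many examples, such as simulator rollouts, public records, or part of the training set. In the ResNet experiment of Woodworth et al., the proxy is the loss on 2560 fixed images. For any fixed pair of points, such a proxy predicts the change in the gradient with an error that decays like $1/\sqrt n$. The iterates are not fixed, however. They are computed from the proxy and may drift to places where it is misleading.

One might hope that a better algorithm could prevent this drift. We show that in high dimension none can, and we find the rate at which a proxy is used up.

### 1.1 The problem

The goal is to find $\hat w$ with $\mathbb E\|\nabla L(\hat w)\|\le\varepsilon$, where $L$ is non-convex and $L(0)-\inf L\le\Delta$. The algorithm may request $K$ stochastic gradients of $L$, each with variance $\sigma^2$. It also has complete knowledge of $n$ i.i.d. losses, and hence of the proxy

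$$\hat L(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$

The losses are $H$-smooth in mean square, and their expectation differs from $L$ by a $\delta$-smooth function. A subsample of the training set has $\delta=0$. Computation with the losses, including global minimization, is free. We ask how small $K$ can be.

### 1.2 Our contributions

Let $N=H\Delta/\varepsilon^2$, the order of the number of steps gradient descent takes on an $H$-smooth function. We show that the dimension-free minimax complexity is

$$K^\star=\tilde\Theta\left(\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(1+\frac{\delta\Delta}{\varepsilon^2}+\frac{N^2}{N+n}\Big)\right).\tag{1}$$

The main result is that the last term is necessary (Theorem 2.4). A standard variance-reduced method that uses each example once matches it (Theorem 2.5).

The hard instance must resist two kinds of access at once. The algorithm sees the sampled losses everywhere, and it can check what it infers from them against true gradients. Our instance has at least exponential dimension, a limitation discussed in Section 4.

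### 1.3 Background and related work

Subsampled proxies underlie statistical preconditioning (Shamir et al., 2014; Hendrikx et al., 2020). Those analyses rely on uniform concentration of Hessians, which needs special structure or a sample size that grows with the dimension. Woodworth et al. (2023) and Chayti and Karimireddy (2022) give non-convex guarantees that take similarity as an assumption. We study how much of their benefit a finite sample can supply.

Mahdavi et al. (2013) studied convex optimization with both full and stochastic gradients. The closest work to ours is by Jin et al. (2025), who count full gradients and fully revealed losses separately. For strongly convex finite sums and several other structured problems, they show that one batch of examples can serve every outer iteration at logarithmic cost. Our result rules out a dimension-free analogue for general non-convex losses.

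The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) concern local oracles. They do not cover algorithms that see entire losses, the model that Foster et al. (2019) analyzed for convex problems. A recent paper on minibatch-prox (arXiv:2612.46078) points out this gap for methods that reuse samples adaptively. Lower bounds in adaptive data analysis (Steinke and Ullman, 2015; Livni, 2022) also show that samples wear out. There the queries are imposed on the holder of the sample, whereas here the holder chooses them.

We borrow several devices:

- Coordinates missed by the whole sample come from Shalev-Shwartz et al. (2009).
- Nested localization comes from Nemirovski and Yudin (1983).
- Orthogonal copies of a hard function are used as in Fang et al. (2018).
- Randomly erased gradients are used as in Arjevani et al. (2023).
- Storage at several scales was suggested by Bourgain's (1986) embedding of trees.

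## 2 The lower bound and a matching algorithm

### 2.1 Setting and notation

Norms are Euclidean or operator norms. A function is $H$-smooth if its gradient is $H$-Lipschitz. The letters $c,C$ denote positive universal constants that may change from line to line.

Let $\bar L=\mathbb E_z\ell(\cdot;z)$, with $\nabla\bar L=\mathbb E_z\nabla\ell(\cdot;z)$. An *instance* satisfies $L(0)-\inf L\le\Delta$ and the following assumptions.

**Assumption 2.1.** The function $h=L-\bar L$ is $\delta$-smooth.

**Assumption 2.2.** For all $u,v$, we have $\mathbb E_z\|\nabla\ell(u;z)-\nabla\ell(v;z)\|^2\le H^2\|u-v\|^2$.

**Assumption 2.3.** A query at $w$ returns, using fresh randomness, a vector $g$ with $\mathbb Eg=\nabla L(w)$ and $\mathbb E\|g-\nabla L(w)\|^2\le\sigma^2$.

An *algorithm* receives the functions $\ell(\cdot;z_1),\dots,\ell(\cdot;z_n)$, makes at most $K$ adaptive queries, and outputs $\hat w$. It may be randomized and is otherwise unrestricted. Let $K^\star$ be the least $K$ for which some algorithm achieves $\mathbb E\|\nabla L(\hat w)\|\le\varepsilon$ on every instance in every finite dimension. Throughout,

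$$N=\frac{H\Delta}{\varepsilon^2}\ge2,\qquad \Upsilon=\ln\Big(e+\frac{(H+\delta)\Delta}{\varepsilon^2}\Big).$$

### 2.2 Complexity guarantees and proof sketch

The main theorem already applies when the proxy is a subsample of the objective.

**Theorem 2.4.** *Suppose that $N^2/(N+n)\ge C\Upsilon^{40}$ and*

$$K\le\frac{c}{\Upsilon^{60}}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{N^2}{N+n}.$$

*Then every algorithm has $\mathbb E\|\nabla L(\hat w)\|>\varepsilon$ on some instance in which $L=\bar L$ is the average of finitely many losses. These losses are $C\Upsilon^{30}\varepsilon(1+n/N)$-Lipschitz. If $n\le cN/\Upsilon^{20}$, each of them is also $H$-smooth.*

We have not optimized the powers of $\Upsilon$. The matching method is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), restarted from gradients of $L$.

> **Algorithm 1** (single-use proxy). Given integers $R,b\ge1$, set $S=1+\lfloor n/R\rfloor$ and $\eta=1/(3H\sqrt S+3\delta S)$. Start at the origin and run $R$ rounds of the following.
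>
> 1. Call the current point $w_0$. Let $g_0$ be the average of $b$ queries at $w_0$.
> 2. For $t=1,\dots,S$, set $w_t=w_{t-1}-\eta g_{t-1}$. If $t<S$, take an unused example $z$ and set $g_t=g_{t-1}+\nabla\ell(w_t;z)-\nabla\ell(w_{t-1};z)$.
>
> Return one of the points $w_0,\dots,w_{S-1}$ of one of the rounds, uniformly at random.

**Theorem 2.5.** *Algorithm 1 makes $Rb$ queries, uses at most $n$ examples, and satisfies*

$$\mathbb E\|\nabla L(\hat w)\|^2\le\frac{6\delta\Delta}{R}+\frac{6H\Delta}{\max\{R,\sqrt{Rn}\}}+\frac{3\sigma^2}{b}.$$

**Corollary 2.6.** *Let $\mathcal K$ be the product inside $\tilde\Theta$ in (1). For all $n,\delta,\sigma\ge0$,*

$$c\,\Upsilon^{-60}\,\mathcal K\le K^\star\le C\,\mathcal K.$$

Theorem 2.4 follows by rescaling independent copies of one construction.

**Proposition 2.7.** *There are universal constants $c_1\in(0,1)$ and $T_0\ge3$ with the following property. For every integer $T\ge T_0$ there is a random finite family $(f_\zeta)_\zeta$ of functions on a fixed Euclidean space, with average $F$, such that:*

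1. *Every $f_\zeta$ is $1$-Lipschitz and $1$-smooth, and $F(0)-\inf F\le T$.*
2. *Suppose an algorithm receives $(\zeta,f_\zeta)$ for at most $T/2$ independent uniform indices and evaluates $(F,\nabla F)$ at most $c_1T$ times. Then its output satisfies $\|\nabla F\|\le c_1/\ln^{10}T$ with probability at most $1/20$.*

Full proofs are in the appendices. The idea is to make every approximate stationary point encode a secret vector $u_0^\star$ to accuracy about $2^{-T}$.

*Resisting the sample.* The secret has about $2^{T/2}$ blocks, and each loss depends on a random half of them. With good probability, $T/2$ losses miss some block entirely. That block has norm about $2^{-T/4}$, far above the required accuracy. A signed product formula lets the average loss test every block at full strength while each individual loss stays smooth.

*Resisting the queries.* Each block is a sequence of digits at geometrically decreasing scales. A gradient exposes only one new digit, so the missed block costs $\Omega(T)$ queries.

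*Forcing the accuracy.* Smoothness prevents us from testing exponential accuracy directly. Instead, level $t$ of a chain stores a unit vector that encodes $2^tu_0^\star$. Each level suggests a doubled value to the next, and the average loss corrects the error in that suggestion.

The main work is to exclude all other stationary points while keeping the gradients bounded. A scalar clock $\tau$ activates only $O(\log T)$ storage registers at a time, with older levels held in larger registers. If an active register is wrong, some coordinate has a large derivative. If all are right, the clock is pushed forward. Bounded gradients are what allow the factor $1+\sigma^2/\varepsilon^2$ to be added afterwards.

### 2.3 Comparison against a uniformly similar proxy

Take $L=\bar L$ and $\sigma=0$. For every fixed pair $u,v$, Assumption 2.2 gives

$$\mathbb E\big\|\nabla(L-\hat L)(u)-\nabla(L-\hat L)(v)\big\|^2\le\frac{H^2}{n}\|u-v\|^2.$$

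If this held uniformly for the realized sample, the non-convex theorem of Woodworth et al. would give $O(1+N/\sqrt n)$ queries. Up to logarithms, the true complexity compares as follows.

| Proxy size $n$ | Under uniform similarity | True complexity |
|---|---|---|
| $N^{1/2}$ | $N^{3/4}$ | $N$ |
| $N$ | $N^{1/2}$ | $N$ |
| $N^{3/2}$ | $N^{1/4}$ | $N^{1/2}$ |
| $N^2$ | $1$ | $1$ |

Their uniform assumption therefore cannot be replaced by its pointwise mean-square version, whatever the algorithm.

## 3 Applications

### 3.1 Subsampling the training set

For fixed $n$, the condition $n\le cN/\Upsilon^{20}$ holds once $\varepsilon$ is small. Theorem 2.4 then says that SGD on $L$, which ignores the proxy, is minimax optimal up to logarithms. This is so even when every loss is smooth and Lipschitz. More generally, a speedup by a large factor $s\le N$ requires $\tilde\Omega(sN)$ examples.

### 3.2 Synthetic data and simulators

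Suppose $\bar L$ is the expected loss of a simulator and $\varepsilon^2/\Delta\le\delta\ll H$. Pointwise concentration suggests that $H^2/\delta^2$ rollouts capture the simulator's full benefit. By Corollary 2.6, the number required is

$$\tilde\Theta\Big(\frac{H^2}{\delta^2}\cdot\frac{\delta\Delta}{\varepsilon^2}\Big).$$

This amounts to a new batch of $H^2/\delta^2$ rollouts for every round of interaction with the real system.

## 4 Open problems and future directions

The dimension in Proposition 2.7 is at least exponential in $T$. Our results settle the dimension-free complexity, but they do not exclude a reuse scheme whose cost grows polylogarithmically with the dimension. Deciding whether one exists is the main remaining question.

For $n\gg N$, our losses are $H$-smooth only in mean square. We do not know whether (1) remains tight in that range when every loss is $H$-smooth.

Finally, fixed subsamples did help in the experiments of Woodworth et al. An explanation must use the dimension or structure beyond Assumptions 2.1–2.3, and it would be useful to identify that structure for neural networks.

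## A Proof of Proposition 2.7

Set

$$J=\lceil\log_2(T+1)\rceil,\qquad\theta=c_0/J,\qquad\kappa=\theta^3,\qquad\Lambda=\theta^{-1/2},$$

where $c_0$ is a sufficiently small universal constant. The constants $c,C$ and those in $O(\cdot)$ in Sections A.1–A.5 do not depend on $c_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$.

### A.1 Revealing one digit at a time

Let $\rho<1/6$ be a small universal constant. For digits $\iota_1,\dots,\iota_M\in[Q]$, put $v_k=\sum_{l\le k}\rho^l\mathbf e_{\iota_l}\in\mathbb R^Q$. Let $\mathcal B_k$ be the closed ball of radius $\rho^k/2$ around $v_k$. Define

$$G(v)=\|v-v_1\|^2+\sum_{k=1}^{M-1}\chi\big(\rho^{-2k}\|v-v_k\|^2\big)\big(\|v-v_{k+1}\|^2-\|v-v_k\|^2\big).$$

**Lemma A.1.** *We have $I\preceq\nabla^2G\preceq3I$, and $G$ attains its minimum value $0$ at $v_M$. Suppose the digits are independent and uniform. An algorithm that evaluates $(G,\nabla G)$ in $M-1$ rounds, at no more than $2T$ points per round, outputs a point of $\mathcal B_M$ with probability at most $2TM/Q$.*

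*Proof.* The second factor of the $k$th summand is affine. Its gradient has norm $2\rho^{k+1}$, and its absolute value on $\mathcal B_k$ is at most $2\rho^{2k+1}$. The summand therefore has Hessian of norm $O(\rho)$, supported on the shell $\rho^k/4\le\|v-v_k\|\le\rho^k/2$.

The ball $\mathcal B_{k+1}$ lies within distance $3\rho^{k+1}/2<\rho^k/4$ of $v_k$. So the balls are nested and the shells are disjoint, which gives $\|\nabla^2G-2I\|\le1$ for small $\rho$. Near $v_M$ all cutoffs equal $1$, and $G(v)=\|v-v_M\|^2$.

Outside $\mathcal B_k$, the function $G$ agrees with the function defined from the first $k$ digits alone. Fix the algorithm's coins and consider a modified run in which round $k$ is answered using this truncated function. Count the output as round $M$. The points of round $k$ then depend only on $\iota_1,\dots,\iota_{k-1}$.

Given those digits, the $Q$ possible balls $\mathcal B_k$ are disjoint. Round $k$ thus hits $\mathcal B_k$ with probability at most $2T/Q$. If no round hits its ball, the modified and true runs coincide and the output misses $\mathcal B_M$. ∎

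### A.2 An unbiased test that omits half of the secret

Take

$$B=2^{\lfloor T/2\rfloor+2},\qquad M=\Big\lfloor\frac{T}{2\log_2(1/\rho)}\Big\rfloor,\qquad Q=100TM.$$

The *secret* consists of $B$ independent uniform digit strings. They define functions $G^1,\dots,G^B$ with minimizers $v_M^1,\dots,v_M^B$, each of norm at most $1$. For $t\in\mathbb Z$ and $u=(u^1,\dots,u^B)\in\mathbb R^{QB}$, let

$$\mu_t=\frac{2^t\kappa}{\sqrt B},\qquad G_t^i(u)=\mu_t^2\,G^i(u^i/\mu_t),\qquad G_t=\sum_{i=1}^BG_t^i.$$

Then $I\preceq\nabla^2G_t\preceq3I$, and $G_t$ has minimum value $0$ at $u_t^\star=\mu_t(v_M^1,\dots,v_M^B)$. Note that $u_t^\star=2^tu_0^\star$ and $\|u_0^\star\|\le\kappa$.

For a subset $\zeta\subseteq[B]$, define

$$V_{t,\zeta}=\prod_{i\in\zeta}\big(2e^{-\Lambda G_t^i}-1\big).$$

This function does not depend on the strings outside $\zeta$. For uniform $\zeta$, independence of the events $i\in\zeta$ gives

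$$V_t:=\mathbb E_\zeta V_{t,\zeta}=e^{-\Lambda G_t}.$$

**Lemma A.2.** *We have $|V_{t,\zeta}|\le1$, $\|\nabla V_{t,\zeta}\|^2\le6\Lambda$, and $\|\nabla^2V_{t,\zeta}\|\le21\Lambda$.*

*Proof.* Write $\gamma_i=\Lambda G_t^i$ and $X_i=2e^{-\gamma_i}-1\in[-1,1]$. Since $\gamma_i$ is nonnegative and $3\Lambda$-smooth, $\|\nabla\gamma_i\|^2\le6\Lambda\gamma_i$. Using $\gamma e^{-\gamma}\le1-e^{-\gamma}$, we get

$$\|\nabla X_i\|^2\le24\Lambda\gamma_ie^{-2\gamma_i}\le6\Lambda(1-X_i^2),\qquad\|\nabla^2X_i\|\le12\Lambda.$$

Consider independent events, indexed by $i\in\zeta$, with probabilities $1-X_i^2$. Different factors depend on orthogonal blocks, so

$$\|\nabla V_{t,\zeta}\|^2\le6\Lambda\sum_i(1-X_i^2)\prod_{l\ne i}X_l^2=6\Lambda\Pr(\text{exactly one event occurs}).$$

Likewise, the off-diagonal blocks of the Hessian have total squared Frobenius norm at most $72\Lambda^2\Pr(\text{exactly two occur})$. The block-diagonal part has norm at most $12\Lambda$. ∎

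### A.3 Storing large vectors on the unit sphere

Let $\varphi(u)=e^{-\|u\|^2/2}\bigoplus_{k\ge0}u^{\otimes k}/\sqrt{k!}$ be the Gaussian feature map from $\mathbb R^{QB}$ into a Hilbert space $\mathcal H$. We pass to finite dimension in Section A.6. The map is smooth and satisfies

$$\langle\varphi(u),\varphi(u')\rangle=e^{-\|u-u'\|^2/2}.$$

Differentiating this identity gives

$$D\varphi^*\varphi=0,\qquad D\varphi^*D\varphi=I,\qquad\|D^2\varphi\|\le\sqrt3,\qquad\|D^3\varphi\|\le\sqrt{15}.$$

In particular, $\varphi$ is $1$-Lipschitz. The identity also shows that $\|u-u'\|\le2\|\varphi(u)-\varphi(u')\|$ whenever $\|\varphi(u)-\varphi(u')\|\le1$.

Let $U$ be the set of points at distance less than $r_0=1/100$ from the image of $\varphi$.

**Lemma A.3.** *Every $\xi\in U$ has a unique nearest point $\varphi(\pi(\xi))$ in the image. The decoder $\pi$ is smooth on $U$, and its first two derivatives are bounded by $C$. Writing $u=\pi(\xi)$ and $\nu=\xi-\varphi(u)$, we have*

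$$D\varphi(u)^*\nu=0,\qquad D\pi(\xi)=A^{-1}D\varphi(u)^*,$$

*where $A=I-\langle\nu,D^2\varphi(u)\rangle$ is symmetric and $\|A^{-1}-I\|\le1/50$.*

*Proof.* Choose $u'$ with $\|\xi-\varphi(u')\|<r_0$. Every $u$ with $\|\xi-\varphi(u)\|\le r_0$ lies in the ball of radius $4r_0$ around $u'$. On this ball, the Hessian of $\frac12\|\xi-\varphi(u)\|^2$ is

$$I-\langle\xi-\varphi(u),D^2\varphi(u)\rangle\succeq(1-5\sqrt3\,r_0)I\succ0.$$

So the minimizer exists and is unique. The implicit function theorem, applied to $D\varphi(u)^*(\xi-\varphi(u))=0$, gives smoothness and the formula for $D\pi$. We have $\|A-I\|\le\sqrt3\,r_0$. Differentiating the formula once more bounds $D^2\pi$. ∎

Define a cutoff $\beta(s)$ equal to $1$ for $s\le r_0^2/4$ and to $0$ for $s\ge r_0^2/2$. In between, let $\beta(s)=1-3y^2+2y^3$ with $y=4s/r_0^2-1$. Its derivative is Lipschitz and satisfies $-\beta'\ge\beta(1-\beta)$. On $U$, set

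$$q_{t,\zeta}(\xi)=\beta(\|\nu\|^2)\,V_{t,\zeta}(\pi(\xi)),\qquad q_t=\mathbb E_\zeta q_{t,\zeta}\in[0,1],\qquad\mathrm{err}_t(\xi)=\|\pi(\xi)-u_t^\star\|.$$

These $q$ functions, and every product containing one, are extended by zero outside $U$. The cutoff vanishes near the boundary of $U$, so the extension preserves regularity. Let $\psi_t=\varphi(u_t^\star)$.

**Lemma A.4.** *For every $\xi\in\mathcal H$:*

1. *$q_t(1-q_t)+q_t\,\mathrm{err}_t\le C\|\nabla q_t\|$.*
2. *$\langle\nabla q_t(\xi),\xi-\psi_t\rangle\le Ce^{-c\Lambda}$.*
3. *If $\|\xi-\psi_t\|^2\le c/\Lambda$, then $q_t(\xi)\ge1/2$.*

*Proof.* We may assume $\xi\in U$, and we drop the index $t$. The gradient of $\|\nu\|^2$ is $2\nu$, so

$$\nabla q=2\beta'V\nu-\Lambda q\,D\varphi(u)A^{-1}\nabla G(u).\tag{2}$$

The two terms are orthogonal. Since $\beta'\ne0$ forces $\|\nu\|\ge r_0/2$, their norms are at least $r_0q(1-\beta)$ and $\frac12\Lambda q\,\mathrm{err}$. Moreover,

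$$1-q\le(1-\beta)+(1-V),\qquad1-V\le\sqrt{\Lambda G(u)}\le2\Lambda\,\mathrm{err}.$$

This proves the first claim.

For the second claim, note that $D\varphi(u)^*(\xi-\psi)=e^{-\mathrm{err}^2/2}(u-u^\star)$ and

$$\langle A^{-1}\nabla G(u),u-u^\star\rangle\ge(1-3/50)\,\mathrm{err}^2.$$

So the second term of (2) contributes at most zero. For the first term, use $\langle\nu,\xi-\psi\rangle\ge\|\nu\|(\|\nu\|-\mathrm{err})$. If $\mathrm{err}\le r_0/2$, this term also contributes at most zero. Otherwise it contributes at most $CV\le Ce^{-\Lambda r_0^2/8}$.

Under the hypothesis of the third claim, $\beta=1$ and $\mathrm{err}\le4\|\xi-\psi\|$. Hence $q\ge1-\frac32\Lambda\,\mathrm{err}^2\ge1/2$. ∎

### A.4 The hard function

A *register* is a pair $r=(j,k)$ of integers with $0\le j\le J$ and $k2^j\le T$. It has scale $j$, size $s_r=2^j$ and level $t_r=k2^j$.

- If $k\ge1$, the register is *real* and carries a variable $x_r\in\mathcal H$. We write $\xi_r=x_r/s_r$, $u_r=\pi(\xi_r)$ and $q_{r,\zeta}=q_{t_r,\zeta}(\xi_r)$. There are at most $2T$ real registers.
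- If $k\le0$, the register is *virtual*, with $u_r=0$ and $q_{r,\zeta}=1$.

In both cases, let $q_r=\mathbb E_\zeta q_{r,\zeta}$, $\psi_r=\psi_{t_r}$ and $\mathrm{err}_r=\|u_r-u_{t_r}^\star\|$. Virtual registers have $\mathrm{err}_r\le\kappa$.

The remaining variable is the clock $\tau\in\mathbb R$. The *age* of $r$ is $a_r=\tau/2^j-k$, and its weight is $\omega_r=\omega(a_r)$, where

$$\Omega(a)=2\max\{0,\min\{a,1,4-a\}\},\qquad\omega(a)=\int_{a-1}^a\Omega.$$

The function $\omega$ is at most $2$, is positive exactly on $(0,5)$, and is at least $\theta^2$ on $[\theta,5-\theta]$. At most five registers per scale have positive weight.

For distinct registers, write $r\to r'$ if $r'$ is real, their scales differ by at most one, and $t_{r'}\le t_r+1$. Along this edge, $r$ suggests the value

$$y_{rr'}=\varphi(2^{t_{r'}-t_r}u_r),\qquad\text{which satisfies}\qquad\|y_{rr'}-\psi_{r'}\|\le2\,\mathrm{err}_r.\tag{3}$$

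We need three more objects, none of which depends on the secret:

- The function $\Gamma(v)=\frac12\|v\|^2\chi(\|v\|^2/256)$. It equals $\frac12\|v\|^2$ for $\|v\|\le4$, and it is bounded together with its first two derivatives.
- The convex set $\mathcal C=\{x:\|\xi_r\|\le2\text{ for every real }r\}$.
- A function $P$ with $P(0)=0$, whose derivative is $-1$ on $(-\infty,T]$, is $C_1J$ on $[T+1,\infty)$, and interpolates linearly in between. Here $C_1$ is a large universal constant.

Define

$$\begin{aligned}\Phi_\zeta(\tau,x)={}&P(\tau)+\sqrt{1+\operatorname{dist}(x,\mathcal C)^2}+\sum_rs_r\omega_r(1-q_{r,\zeta})\\&+\kappa\sum_{r\to r'}s_{r'}\omega_r\omega_{r'}\,q_{r,\zeta}\,\Gamma(\xi_{r'}-y_{rr'}),\end{aligned}\tag{4}$$

and let $\Phi=\mathbb E_\zeta\Phi_\zeta$. Thus $\Phi$ is given by (4) with $q_r$ in place of $q_{r,\zeta}$.

**Lemma A.5.** *Every $\Phi_\zeta$ is $CJ\Lambda$-Lipschitz and $CJ\Lambda$-smooth, and $\Phi(0,0)-\inf\Phi\le T+1$.*

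*Proof.* The first term of (4) is $O(J)$-Lipschitz and $O(J)$-smooth. The second has gradient $o/\sqrt{1+\|o\|^2}$, where $o=x-\operatorname{proj}_{\mathcal C}x$, so it is $1$-Lipschitz and $1$-smooth.

Near any point, only $O(J)$ summands are nonzero. Each has the form $s\,\Theta(\tau/s,x_r/s,x_{r'}/s)$ with $s\ge1$. By Lemmas A.2 and A.3, $\Theta$ is $O(\Lambda)$-Lipschitz and $O(\Lambda)$-smooth. Here we use that, along an edge, the sizes differ by a factor of at most $2$ and $2^{t_{r'}-t_r}\le2$. Rescaling by $s\ge1$ increases neither constant.

Finally, $\Phi(0,0)=1$. Both sums in $\Phi$ are nonnegative, and $P\ge-(T+1)$. ∎

### A.5 Stationary points encode the secret

**Lemma A.6.** *If $\|\nabla\Phi(\tau,x)\|\le\theta^8$, then the register $r=(0,T-1)$ satisfies $\xi_r\in U$ and $\mathrm{err}_r\le1$.*

*Proof.* Each summand of $\Phi$ has $\tau$-derivative $O(1)$. For large $C_1$ we therefore have $\partial_\tau\Phi\ge1$ when $\tau\ge T+1$. So $\tau<T+1$, and every pair $(j,k)$ with $0\le j\le J$ and positive age is a register.

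For a real register $r$,

$$\nabla_{x_r}\Phi=\frac{o_r}{\sqrt{1+\|o\|^2}}+\omega_r\big(-\nabla q_r+\kappa\,\mathsf{In}_r+\kappa\,\mathsf{Out}_r\big).\tag{5}$$

Here $\nabla q_r$ is the gradient with respect to $\xi_r$, and

$$\mathsf{In}_r=\sum_{r'\to r}\omega_{r'}q_{r'}\nabla\Gamma(\xi_r-y_{r'r}),\qquad\mathsf{Out}_r=\sum_{r\to r'}\frac{s_{r'}}{s_r}\,\omega_{r'}\nabla_{\xi_r}\big[q_r\Gamma(\xi_{r'}-y_{rr'})\big].$$

Each sum has at most $15$ nonzero terms. Hence $\|\mathsf{In}_r\|\le C$ and $\|\mathsf{Out}_r\|\le C(q_r+\|\nabla q_r\|)$.

*Step 1: the registers are bounded.* If $o_r\ne0$, then $\|\xi_r\|>2$, so $q_r$ vanishes near $\xi_r$. Restricting (5) to these registers gives

$$\frac{\|o\|}{\sqrt{1+\|o\|^2}}\le\theta^8+C\kappa\sqrt J\le\frac12.$$

Thus $\|o\|\le1$, and $\|\xi_r\|\le3$ for every real $r$. It follows that $\nabla\Gamma(\xi_r-y)=\xi_r-y$ for every unit vector $y$. Also, $o_r$ is a nonnegative multiple of $\xi_r$ and vanishes unless $\|\xi_r\|>2$. Therefore

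$$\langle o_r,\xi_r-\psi_r\rangle\ge0.\tag{6}$$

*Step 2: a register with appreciable weight is nearly on or nearly off.* Let $r$ be real with $\omega_r\ge\kappa$. If $o_r\ne0$, then $\nabla q_r=0$. Otherwise, (5) gives

$$\|\nabla q_r\|\le\theta^8/\kappa+C\kappa(1+\|\nabla q_r\|).$$

In both cases $\|\nabla q_r\|\le C\kappa$, and Lemma A.4(1) yields

$$q_r(1-q_r)+q_r\,\mathrm{err}_r\le C\kappa.\tag{7}$$

Virtual registers satisfy (7) as well. Call $r$ *on* if $q_r\ge1/2$ and *off* otherwise. When $\omega_r\ge\kappa$, the value $q_r$ is within $C\kappa$ of $1$ or $0$, respectively.

*Step 3: being on propagates along edges.* Call a register *live* if its age lies in $[\theta,5-\theta]$. Its weight is then at least $\theta^2\ge\kappa$. We claim that a live real register $r$ is on whenever it has a live in-neighbor that is on.

Suppose instead that $r$ is off. By Step 2, $\|\mathsf{Out}_r\|\le C\kappa$. Every in-neighbor $r'$ satisfies

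$$\omega_{r'}q_{r'}\|y_{r'r}-\psi_r\|\le C\kappa.$$

This is immediate if $\omega_{r'}<\kappa$, and it follows from (3) and (7) otherwise. Consequently,

$$\mathsf{In}_r=W(\xi_r-\psi_r)+O(\kappa),\qquad W=\sum_{r'\to r}\omega_{r'}q_{r'}\ge\theta^2/2.$$

Divide (5) by $\omega_r$ and take the inner product with $\xi_r-\psi_r$, which has norm at most $4$. By (6) and Lemma A.4(2),

$$\kappa W\|\xi_r-\psi_r\|^2\le4\theta^6+Ce^{-c\Lambda}+C\kappa^2\le C\theta^6.$$

So $\|\xi_r-\psi_r\|^2\le C\theta$. For small $c_0$ this is at most $c/\Lambda=c\sqrt\theta$. Lemma A.4(3) then says that $r$ is on, a contradiction.

*Step 4: the clock has reached the end.* We have $\partial_\tau(s_r\omega_r)=\Omega(a_r)-\Omega(a_r-1)$ and $a_{j,k}-1=a_{j,k+1}$. Summation by parts gives

$$\partial_\tau\Phi=P'(\tau)+\sum_{j,k}\Omega(a_{j,k})\,(q_{j,k-1}-q_{j,k})+O(\kappa J).$$

The terms with $a_{j,k}\notin[\theta,4-\theta]$ contribute $O(\theta J)$ in total. In every other term, both registers are live. If $(j,k)$ is on, then so is $(j,k-1)$, either because it is virtual or by Step 3.

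Call $(j,k)$ a *front* if its age lies in $[\theta,4-\theta]$, it is off, and $(j,k-1)$ is on. By Step 2, for small $c_0$,

$$\Big|P'(\tau)+\sum_{\text{fronts }r}\Omega(a_r)\Big|\le\theta^8+C\theta J\le\frac12.\tag{8}$$

Since $P'\ge-1$ and $\Omega=2$ on $[1,3]$, no front has age in $[1,3]$. At each scale, the registers with ages in $[1,4]$ are therefore all on or all off.

We show by downward induction on the scale that they are all on. At scale $J$ they are virtual, because $\tau<2^J$. Now suppose the claim holds at scale $j+1$, and take the register of that scale with age in $[1,2)$. The register of scale $j$ with the same level has age in $[2,4)$. It is virtual or on by Step 3, which proves the claim at scale $j$.

Next, we show by upward induction that every register $(j,k)$ with age in $[\theta,1)$ is on. We may assume it is real. If $j=0$, apply Step 3 to the in-neighbor $(0,k-1)$, whose age lies in $[1,2)$. If $j\ge1$, apply it to $(j-1,2k)$, whose age lies in $[2\theta,2)$.

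There are thus no fronts, and (8) forces $\tau>T$. The register $(0,T-1)$ has age in $(1,2)$, so it is on. By (7), its error is at most $C\kappa\le1$. ∎

### A.6 Completing the proof

**Passing to finite dimension.** By (2) and (5), $\nabla_{x_r}\Phi$ is a multiple of $x_r$ plus a bounded number of vectors of the form $a\varphi(u)+D\varphi(u)v$, with bounded coefficients. Either $u=0$, or the coefficients are at most $C\Lambda V_t(u')(1+\|\nabla G_t(u')\|)$ for some level $1\le t\le T$ and some $u'$ with $\|u'\|\ge\|u\|/2$.

There are finitely many secrets and levels, so the coefficients tend to zero uniformly as $\|u\|\to\infty$. The maps $\varphi$ and $D\varphi$ are bounded and continuous on a finite-dimensional space. Hence there is a relatively compact set $\mathcal S\subset\mathcal H$, independent of the secret, with $\nabla_{x_r}\Phi\in\mathbb Rx_r+\mathcal S$ everywhere.

Choose a finite-dimensional subspace $E\subset\mathcal H$ within distance $\theta^8/(4T)$ of every point of $\mathcal S$, and restrict every $x_r$ to $E$. The gradient of the restriction differs from $\nabla\Phi$ by at most $\theta^8/2$.

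Let $f_\zeta$ be the restriction of $\Phi_\zeta$ divided by $C_2J^2$, where $C_2$ is a large universal constant. Lemma A.5 gives part 1 of the proposition. For small $c_1$, any point with $\|\nabla F\|\le c_1/\ln^{10}T$ satisfies the hypothesis of Lemma A.6.

**Bounding the success probability.** We may assume that the algorithm receives exactly $\lfloor T/2\rfloor$ sets $\zeta$. They cover $[B]$ with probability

$$\big(1-2^{-\lfloor T/2\rfloor}\big)^B\le e^{-4}.$$

Condition on sets that miss some index $i$, and on all strings other than the $i$th. The sampled functions are now fixed, while the $i$th string is still uniform.

A query to $(F,\nabla F)$ can be answered from $(G^i,\nabla G^i)$ at the points $u_r^i/\mu_{t_r}$, one for each real register with $\xi_r\in U$. There are at most $2T$ such points. They can be computed from the query without knowing the secret.

By Lemma A.6, a successful output determines $v_M^i$ to within

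$$1/\mu_{T-1}\le2^{2-3T/4}/\kappa\le2^{-T/2-1}\le\rho^M/2.$$

The middle inequality holds for $T\ge T_0$, since $1/\kappa=O(\log^3T)$. Choose $c_1$ so that $c_1T\le M-1$. By Lemma A.1, the overall success probability is at most $e^{-4}+1/50<1/20$. ∎

## B Proof of Theorem 2.4

Set

$$\alpha=\frac{c_1}{\Upsilon^{10}},\qquad\lambda=\frac{2\varepsilon}{\alpha},\qquad N'=\frac{H\Delta}{\lambda^2}=\frac{\alpha^2N}{4},$$

$$k=1+\Big\lfloor\frac{80n}{N'}\Big\rfloor,\qquad m=k^2,\qquad T=\Big\lfloor\frac{N'}{k}\Big\rfloor.$$

We have $N'/k\ge c\alpha^4N^2/(N+n)$, so the hypothesis ensures $T\ge T_0$. It follows that $T\ge N'/(2k)$ and $mT\ge40n$. Also $T\le N$, so $\alpha\le c_1/\ln^{10}T$.

**The instance.** Draw $m$ independent families $(f^{(i)}_\zeta)_\zeta$ from Proposition 2.7. For $w=(w_1,\dots,w_m)$ and a uniform pair $z=(i,\zeta)$, define

$$\ell(w;z)=\frac{k\lambda^2}{H}\,f^{(i)}_\zeta\Big(\frac{Hw_i}{\lambda}\Big),\qquad L=\mathbb E_z\ell(\cdot;z).$$

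Each loss is $k\lambda$-Lipschitz and $kH$-smooth, which gives the last two assertions of the theorem. Each depends on one uniformly chosen block out of $k^2$, so Assumption 2.2 holds. The initial gap is at most $k\lambda^2T/H\le\Delta$. Finally,

$$\|\nabla L(w)\|=\lambda\Big(\frac1m\sum_{i=1}^m\big\|\nabla F^{(i)}(Hw_i/\lambda)\big\|^2\Big)^{1/2}\le\lambda.\tag{9}$$

Let $p=\lambda^2/(\lambda^2+\sigma^2)$. The oracle returns $\nabla L(w)/p$ with probability $p$ and returns zero otherwise. It is unbiased, and its variance is at most $\lambda^2(1-p)/p=\sigma^2$. Since $1/p\ge\frac{\alpha^2}{4}(1+\sigma^2/\varepsilon^2)$, the assumed bound on $K$ gives $Kp\le c_1T/20$.

**The reduction.** Fix an algorithm and a copy $i$. By Markov's inequality, each of the following events has probability at most $1/20$:

- More than $T/2$ of the examples belong to copy $i$.
- More than $c_1T$ of the queries are not erased.

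An algorithm in the model of Proposition 2.7 can simulate the whole run. It draws the other copies, the copy indices of the examples, and the erasures itself, and it stops if either budget is exceeded. Therefore

$$\Pr\big(\|\nabla F^{(i)}(H\hat w_i/\lambda)\|\le\alpha\big)\le3/20.$$

A root mean square is at least the corresponding mean, so (9) gives $\mathbb E\|\nabla L(\hat w)\|\ge\frac{17}{20}\lambda\alpha>\varepsilon$. The same inequality holds for some fixed choice of the secrets. ∎

## C Proof of Theorem 2.5

The algorithm uses $R(S-1)\le n$ examples. Fix a round and let $Z=\sum_{t<S}\mathbb E\|g_t\|^2$. For $t<S$,

$$g_t-\nabla L(w_t)=\big(g_0-\nabla L(w_0)\big)+Y_t-\big(\nabla h(w_t)-\nabla h(w_0)\big),$$

where $Y_t$ is the sum of the centered sampled gradient differences. This sum is a martingale, so $\mathbb E\|Y_t\|^2\le H^2\eta^2Z$. The last term has second moment at most $\delta^2\eta^2SZ$. Therefore

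$$\sum_{t<S}\mathbb E\|g_t-\nabla L(w_t)\|^2\le\frac{3S\sigma^2}{b}+3\eta^2(H^2S+\delta^2S^2)Z\le\frac{3S\sigma^2}{b}+\frac Z3.$$

The function $L$ is $(H+\delta)$-smooth and $\eta(H+\delta)\le1/3$, so

$$L(w_{t+1})\le L(w_t)-\frac\eta2\Big(\|\nabla L(w_t)\|^2+\frac23\|g_t\|^2-\|g_t-\nabla L(w_t)\|^2\Big).$$

Summing over all steps of all rounds gives

$$\mathbb E\|\nabla L(\hat w)\|^2\le\frac{2\Delta}{\eta RS}+\frac{3\sigma^2}{b}=\frac{6\delta\Delta}{R}+\frac{6H\Delta}{R\sqrt S}+\frac{3\sigma^2}{b}.$$

The claim follows because $S\ge\max\{1,n/R\}$. ∎

## D Proof of Corollary 2.6

For the upper bound, apply Theorem 2.5 with

$$b=1+\Big\lfloor\frac{9\sigma^2}{\varepsilon^2}\Big\rfloor,\qquad R=\Big\lceil\frac{18\delta\Delta}{\varepsilon^2}+\frac{648N^2}{N+n}\Big\rceil.$$

Each of the three terms is then at most $\varepsilon^2/3$. For the lower bound, we treat the three summands of $\mathcal K$ separately.

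*The constant term.* In one dimension, let $\ell(w)=Hw^2/2$ and $L(w)=Hw^2/2+2\varepsilon sw$, where $s$ is a uniform sign. The initial gap is $2\varepsilon^2/H\le\Delta$. Let $p=4\varepsilon^2/(4\varepsilon^2+\sigma^2)$. The oracle returns $Hw+2\varepsilon s/p$ with probability $p$ and $Hw$ otherwise.

If $Kp<1/2$, then with probability greater than $1/2$ no response involves $s$. On that event the output is independent of $s$, so its expected gradient norm is at least $2\varepsilon$. Hence

$$K^\star\ge\frac1{2p}\ge\frac18\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).\tag{10}$$

*The similarity term.* Take $\ell\equiv0$. Build $L$ and its oracle as in Appendix B, with $k=m=1$ and with $\delta$ in place of $H$. Then $L$ is $\delta$-smooth and $T=\lfloor\alpha^2\delta\Delta/(4\varepsilon^2)\rfloor$. If $T\ge T_0$, the same reduction gives

$$K^\star\ge c\alpha^4\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{\delta\Delta}{\varepsilon^2}.$$

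If $T<T_0$, this inequality follows from (10).

*The sample term.* If $N^2/(N+n)\ge C\Upsilon^{40}$, the required bound is Theorem 2.4. Otherwise it follows from (10).

Averaging the three bounds completes the proof. ∎
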